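\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,algorithm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newcommand{\alg}{\textsc{Refill}}

\title{Horizon-free and Minimax Regret\\ for Sum-max and Submodular Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly selects $M$ out of $K$ arms and sees only the value of the selected set. For sum-max rewards, Pasteris, Rumi, Vitale and Cesa-Bianchi proved a regret bound of order $\sqrt{MKT\ln K}$ at the approximation factor $\gamma_M=1-(1-1/M)^M$. For $2\le M\le K$, we give an efficient algorithm whose regret at the same factor is $\mathcal{O}(\min\{\sqrt{MKT},K^2\})$, and so stays bounded as the horizon $T$ grows. For arbitrary monotone submodular rewards, its regret at $\gamma_M$ is $\mathcal{O}(K^3/M)$. We also determine, up to logarithmic factors, the minimax $(1-1/e)$-regret against adaptive adversaries whenever $K/M$ exceeds a constant. It is $\min\{T,\sqrt{MKT},M^2K,K^2\}$ for the pseudo-concave class of Pasteris et al., and $\min\{T,(MK)^{1/3}T^{2/3},M^3K,K^3/M\}$ for monotone submodular functions.
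\end{abstract}

\section{INTRODUCTION}

Suppose that an advertiser may approach each user through $M$ of $K$ channels, and afterwards learns only whether a sale took place. This is a bandit problem whose actions are sets and whose rewards have diminishing returns. Finding the best set is hard even offline, so the learner's reward over $T$ trials is compared with a fraction $\gamma$ of the reward of the best fixed set. The shortfall is called the $\gamma$-regret. The two natural fractions are the greedy factor $\gamma_M=1-(1-1/M)^M$ and its slightly smaller limit $1-1/e$.

\citet{PRVC} proved a $\gamma_M$-regret bound of $\mathcal{O}(\sqrt{MKT\ln K})$ for rewards that are pseudo-concave and pseudo-submodular, a class that contains all sum-max functions. They asked whether $\sqrt{MKT}$ is necessary, and whether a square-root bound holds for all monotone submodular functions. At the factor $1-1/e$, \citet{NT} answered the second question with the bound $\mathcal{O}(M\sqrt{KT\ln(K/M)})$. \citet{QA} improved this to $\mathcal{O}(\min\{(M(K-M))^{1/3}T^{2/3},(K-M)M^3\})$. Both the square-root bound and the horizon-free bound pay for exploration by settling for a factor below $\gamma_M$.

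Our main result is an efficient algorithm, \alg, that attains the factor $\gamma_M+\Omega(M/K)$ with a regret term free of logarithms. It follows that, for every $M\ge2$, the regret at $\gamma_M$ itself is bounded independently of $T$. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Rewards & Factor & Earlier bound & This paper\\
\midrule
Sum-max & $\gamma_M$ & $\sqrt{MKT\ln K}$ & $\min\{\sqrt{MKT},K^2\}$\\
Sum-max & $1-1/e$ & $\min\{\sqrt{MKT\ln K},M^3K\}$ & $\min\{\sqrt{MKT},M^2K,K^2\}$\\
Submodular & $\gamma_M$ & grows with $T$ & $\min\{(MK)^{1/3}T^{2/3},K^3/M\}$\\
Submodular & $1-1/e$ & $\min\{(MK)^{1/3}T^{2/3},M^3K\}$ & $\min\{(MK)^{1/3}T^{2/3},M^3K,K^3/M\}$\\
\bottomrule
\end{tabular}
\caption{Regret of efficient algorithms, up to constants, for $2\le M\le K/2$ and monotone rewards in $[0,1]$. Our sum-max bounds hold for the whole class of \citet{PRVC}.}
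\label{tab}
\end{table}

We complement these bounds with two lower bounds, which hold regardless of running time.

The first concerns the exact form of the theorem of \citet{PRVC}, in which rewards are measured from an unobserved baseline $r_t(\emptyset)$. In that form, an oblivious adversary can force regret $\Omega(\sqrt{MKT})$ with sum-max functions. This answers their first question, and \alg\ matches it up to a constant.

The second shows that our bounds at $1-1/e$ are optimal against adaptive adversaries, in all three parameters and up to logarithms, both for the pseudo-concave class and for monotone submodular functions. Against such adversaries, the $T^{2/3}$ regime is therefore unavoidable, and the rate $\sqrt{MKT}$ does not extend to all monotone submodular functions.

The idea behind \alg\ is as follows. The earlier algorithms draw up to $M$ arms with replacement from a distribution $p$. Whatever $p$ is, at least $M^2/(6K)$ of $M$ draws are repeats on average. We refill the wasted slots by drawing until $M$ distinct arms have appeared. The difficulty is that the number of repeats is correlated with the reward, so the free slots might occur only when they are useless. We deal with this by playing a refilled set with a probability that grows geometrically with the number of draws it took. With this tilt, the greedy inequalities telescope along each sample path. The shortfall from $\gamma_M+\Omega(M/K)$ is then bounded by a linear function that can be estimated from one feasible play. The error caused by the estimates is proportional to the learner's own reward, and the surplus of order $M/K$ pays for it.

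\citet{PRVC} also allow arms to carry costs. We treat only the problem without costs.

\section{REWARD CLASSES}

Throughout, $2\le M\le K$. We write $\Delta_K$ for the probability simplex, $\ind{\cdot}$ for an indicator, $A+i$ for $A\cup\{i\}$, $A-i$ for $A\setminus\{i\}$, and $\hat r(A)$ for $r(A)-r(\emptyset)$. The next definition is from \citet{PRVC}.

\begin{definition}
Let $r:2^{[K]}\to\mathbb{R}$.
\begin{itemize}[nosep]
\item $r$ is \emph{sum-max} if, for some matrix $V$ with $K$ columns, $r(A)=\sum_k\max_{i\in A}V_{k,i}$ for $A\ne\emptyset$, and $r(\emptyset)\le\sum_k\min_iV_{k,i}$.
\item $r$ is \emph{pseudo-concave} if $\sum_{i,j}x_ix_j\,r(A+i+j)\le0$ for all $A$ and all $x\in\mathbb{R}^K$ with $\sum_ix_i=0$.
\item $r$ is \emph{pseudo-submodular} if each $S\neq\emptyset$ has an element $i$ with $r(Q+i)-r(Q)\ge r(S)-r(S-i)$ for all $Q\subseteq S-i$.
\end{itemize}
\end{definition}

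Let $\F_1$ be the class of $[0,1]$-valued functions that are pseudo-concave and pseudo-submodular. Let $\F_2$ be the class of $[0,1]$-valued monotone submodular functions. Every submodular function is pseudo-submodular, and $[0,1]$-valued sum-max functions belong to both classes \citep{PRVC}.

For $p\in\Delta_K$, let $b_1,b_2,\dots$ be independent draws from $p$, and put $B_n=\{b_1,\dots,b_n\}$. The polynomial
\[
\Phi^r_n(p)=\sum_{i_1,\dots,i_n}r(\{i_1,\dots,i_n\})\,p_{i_1}\cdots p_{i_n}
\]
satisfies $\Phi^r_n(p)=\E[r(B_n)]$ and $\partial_i\Phi^r_n(p)=n\,\E[r(B_{n-1}+i)]$ on $\Delta_K$. Parts (a) and (b) of the next lemma are due to \citet{PRVC}. We include short proofs.

\begin{lemma}\label{lem:facts}
(a) If $r$ is pseudo-concave and $n\ge2$, then $\Phi_n^r$ is concave on $\Delta_K$.

(b) If $r$ is pseudo-submodular, $u$ is uniform on $S\ne\emptyset$ and $\alpha=1-1/|S|$, then $\Phi^r_n(u)\ge r(\emptyset)+(1-\alpha^n)\hat r(S)$ for all $n\ge1$.

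(c) Every $r\in\F_1$ is monotone.
\end{lemma}

\begin{proof}
(a) The Hessian has entries $n(n-1)\E[r(B_{n-2}+i+j)]$, so its quadratic form is nonpositive on vectors that sum to zero.

(b) Repeatedly remove the element given by the definition. This yields a chain $\emptyset=S_0\subset\dots\subset S_{|S|}=S$ with $S_j=S_{j-1}+i_j$, such that $\hat r(Q)\ge\sum_j\ind{i_j\in Q}(r(S_j)-r(S_{j-1}))$ for all $Q\subseteq S$. Under $u$, each $i_j$ lies in $B_n$ with probability $1-\alpha^n$.

(c) If $j\in A$ and $i\notin A$, pseudo-concavity with $x=e_i-e_j$ gives $r(A)\le r(A+i)$. For the empty set, take $j\ne i$. Pseudo-submodularity on $\{i,j\}$ gives $r(\{i\})-r(\emptyset)\ge r(\{i,j\})-r(\{j\})\ge0$.
\end{proof}

\section{ADDITIONAL RELATED WORK}

Bounds of order $T^{2/3}$ for submodular bandits go back to \citet{SG}. Our estimator extends the occurrence-count estimator of \citet{PRVC} to more than $M$ draws. For $\F_2$, the weights on the first $M$ draws and the probing probabilities of order $n^{-1/2}$ come from \citet{NT}, who build on the non-oblivious potential of \citet{FW}.

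Charging the estimation error to the reward appears in \citet{ACFS}. \citet{HLS} use first-order bounds for submodular rewards under full information, and \citet{QA} use such a charge to obtain horizon-free bandit bounds. Square-root regularization is due to \citet{AB}, and \citet{ZS} combine it with entropy.

Offline, it is known that $1-1/e$ can be beaten when $c=M/K$ is a constant. Running measured continuous greedy for longer gives $1-(1-c)^{1/c}$ \citep{FNS,FSS}. Refilling exploits the same slack. What we add is the tilted stopping rule, which realizes the gain for every $M\ge2$ under bandit feedback.

\citet{TJJ} prove $T^{2/3}$ lower bounds relative to a robust greedy benchmark. That benchmark is stronger than a $1-1/e$ fraction of the optimum, so their bounds do not imply ours. Our adaptive construction perturbs a planted function of the kind introduced by \citet{NW}. The adversary withdraws an arm's advantage after a fixed number of plays, a device that \citet{BCC} use for linear rewards. Lemma~\ref{lem:hide} is in the spirit of the membership-guessing bound of \citet{SNJ}.

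\section{MAIN RESULT}

The learner knows $K$, $M$ and an index $d\in\{1,2\}$. On each trial $t\in[T]$:
\begin{enumerate}[nosep]
\item The adversary secretly picks $r_t\in\F_d$.
\item The learner picks $A_t\subseteq[K]$ with $|A_t|\le M$, and observes $r_t(A_t)$.
\end{enumerate}
An \emph{adaptive} adversary may use $A_1,\dots,A_{t-1}$ and its own randomness to pick $r_t$. An \emph{oblivious} one fixes all the functions in advance. The $\gamma$-regret is
\[
R_\gamma=\max_{|S|\le M}\E\Big[\gamma\sum_{t}r_t(S)-\sum_tr_t(A_t)\Big].
\]

Algorithm~\ref{alg} has one parameter $\eps\in(0,1/2]$. It uses $\beta=1-1/(2M)$, a probing rate $\rho$, weights $\omega_1,\dots,\omega_M$, and a distribution $q$ on $[2M]$. We set $q_n=1/(2M)$ for $n>M$, and for $n\le M$ we set
\[
\begin{array}{llll}
d=1:&\rho=1/2,&\omega_n=M\ind{n=M},&q_n=\ind{n=M}/2;\\[3pt]
d=2:&\rho=\eps,&\omega_n=(1-1/M)^{M-n},&q_n=(\sqrt n-\sqrt{n-1})/(2\sqrt M).
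\end{array}
\]
Let $D$ be the Bregman divergence of
\[
\psi(x)=\frac{128M}{\rho\eps}\sum_{i\in[K]}\big(Mx_i\ln x_i-\sqrt{Kx_i}\big).
\]

\begin{algorithm}[h]
\caption{\alg}\label{alg}
Let $p_1$ be uniform on $[K]$. For $t=1,2,\dots$:
\begin{enumerate}[nosep]
\item Draw $b_1,b_2,\dots$ from $p_t$ until $M$ distinct arms have appeared or $2M$ draws have been made. Let $\tau$ be the number of draws, and let $W=\beta^{M-\tau}$.
\item Make one of three moves.
\begin{itemize}[nosep]
\item With probability $W/4$, play $\{b_1,\dots,b_\tau\}$.
\item With probability $\rho$, \emph{probe}: draw $n\sim q$ and fresh arms $a_1,\dots,a_n$ from $p_t$. Play the first $M$ distinct ones, or all of them if there are fewer.
\item Otherwise, play the set formed by $M$ fresh draws from $p_t$.
\end{itemize}
\item If the move was not a probe, set $\tilde g_t=0$. Otherwise, let $m_i$ be the number of $j\in[n]$ with $a_j=i$ and $|\{a_l:l\ne j\}|<M$, and set
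\[
\tilde g_{t,i}=\frac{w_n}{\rho q_n}\cdot\frac{m_i}{np_{t,i}}\,r_t(A_t),\qquad
w_n=\begin{cases}(5-W)\,\omega_n/4&n\le M,\\ \beta^{M-n}/4&n>M.\end{cases}
\]
\item Let $p_{t+1}$ maximize $x\cdot\tilde g_t-D(x,p_t)$ over all $x\in\Delta_K$ with $\min_ix_i\ge\eps/K$.
\end{enumerate}
\end{algorithm}

Since $M\le\tau\le2M$ and $\beta^M\ge1/2$, we have $W\in[1,2]$, so Step 2 is well defined. Each trial needs at most $4M$ draws and the solution of one separable convex program.

\begin{theorem}\label{thm:main}
Let $S\subseteq[K]$ be any nonempty set if $d=1$, and any set of size $M$ if $d=2$. Put
\[
\alpha=1-\frac1{|S|},\qquad \Gamma=(1-\alpha^M)\Big(1+\frac{M\alpha^M}{48K}\Big).
\]
Against any adaptive adversary, \alg\ satisfies
\[
\E\sum_t\hat r_t(A_t)\ \ge\ \Gamma\,\E\sum_t\hat r_t(S)-76\,\eps\,\E\sum_tr_t(A_t)-\frac{512M\big(K+M\ln(K/|S|)\big)}{\eps^d}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:analysis} and Appendix~\ref{apx:upper}.
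\end{proof}

For $d=1$ and no costs, the main theorem of \citet{PRVC} has the factor $1-\alpha^M$ and a regret term of order $\sqrt{MKT\ln K}$. Here the factor is strictly larger whenever $|S|\ge2$. Tuning $\eps$ gives the regret term $\mathcal{O}(\sqrt{M(K+M\ln K)T})$ for all $S$ at once, or $\mathcal{O}(\sqrt{MKT})$ for all $S$ with $|S|\ge M$. The larger factor also removes the dependence on $T$.

\begin{corollary}\label{cor}
Let $0\le\gamma\le\gamma_M$ and $\sigma=\gamma_M-\gamma+M/K$. For a suitable $\eps$, \alg\ has
\[
R_\gamma=\mathcal{O}\Big(\min\Big\{T,\ (MK)^{\frac1{d+1}}T^{\frac d{d+1}},\ \frac{MK}{\sigma^d}\Big\}\Big).
\]
In particular, $R_{\gamma_M}=\mathcal{O}(K^2)$ on $\F_1$ and $R_{\gamma_M}=\mathcal{O}(K^3/M)$ on $\F_2$. Also, $R_{1-1/e}=\mathcal{O}(R^*_d)$, where
\[
R^*_d=\min\Big\{T,\ (MK)^{\frac1{d+1}}T^{\frac d{d+1}},\ MK\min\{M,K/M\}^d\Big\}.
\]
\end{corollary}

\begin{proof}
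By monotonicity we may take $|S|=M$. Then $\alpha^M\in[1/4,1/e]$, so $\gamma_M+M/(256K)\le\Gamma\le1$. Write $Y=\E\sum_tr_t(A_t)$ and $Y^*=\E\sum_tr_t(S)$. Since $r_t(\emptyset)\ge0$ and $M\ln(K/M)\le K$, Theorem~\ref{thm:main} gives
\[
Y\ge(\gamma+\sigma/256)\,Y^*-76\eps Y-1024MK/\eps^d.
\]
We may assume that $Y\le Y^*\le T$. The choice $\eps=\sigma/(256\cdot76)$ gives the third bound. The choice $\eps=(MK/T)^{1/(d+1)}$ gives the second, unless it exceeds $1/2$, in which case $R_\gamma\le T$ suffices. Finally, $(1-1/M)^M\le e^{-1-1/(2M)}$, so $\gamma_M-(1-1/e)\ge1/(9M)$.
\end{proof}

We turn to lower bounds. Below, $c,C>0$ are absolute constants, and the learner is arbitrary.

\begin{theorem}\label{thm:obl}
Let $K\ge CM$. For every learner and every $T$, the following hold.
\begin{enumerate}[nosep,label=(\roman*)]
\item There are a fixed sequence of $\{0,1\}$-valued sum-max functions and a set $S$ of size $M$ with
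\[
\tfrac12\sum_t\hat r_t(S)-\E\sum_t\hat r_t(A_t)\ge c\min\{T,\sqrt{MKT}\}.
\]
\item There is such a sequence with $r_t(\emptyset)=0$ for all $t$ and $R_{1/2}\ge c\min\{T,MK\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apx:obl}. Part (i) is compatible with Corollary~\ref{cor}: in (i), the baseline $r_t(\emptyset)$ adds noise to the observations but does not count as reward.

\begin{theorem}\label{thm:ada}
Let $K\ge CM$ and $d\in\{1,2\}$. For every learner and every $T$, there is an adaptive adversary that plays submodular functions in $\F_d$ with $r_t(\emptyset)=0$ and forces
\[
R_{1-1/e}\ge c\,R_d^*/\ln^4K.
\]
\end{theorem}

The proof is in Appendix~\ref{apx:ada}. Since $R_{\gamma_M}\ge R_{1-1/e}$, the bounds $K^2$ and $K^3/M$ at $\gamma_M$ are optimal in the same sense when $\sqrt K\le M\le K/C$. Also, for $K\ge CM^2$ and $T=M^4K$, the quantity $R_2^*$ has order $M\sqrt{KT}$. So a square-root bound for $\F_2$ that holds against adaptive adversaries needs the full factor $M$, up to logarithms.

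\section{ANALYSIS}\label{sec:analysis}

This section lays out the steps of the proof of Theorem~\ref{thm:main}. The lemmas are proved in Appendix~\ref{apx:upper}.

Fix a trial, condition on the past and on $r=r_t$, and drop the index $t$. Let $u$ be uniform on $S$. Define
\[
v_n=r(\emptyset)+(1-\alpha^n)\hat r(S),\qquad \Phi=\E[r(B_M)],\qquad z=\E[W]-1,\qquad Y=\E[r(A_t)].
\]
For $n\in[2M]$, define the vector $H_n$ by
\[
H_{n,i}=\E\big[\ind{|B_{n-1}|<M}\,r(B_{n-1}+i)\big].
\]
The indicator ensures that $H_n$ involves only feasible sets. It equals $\ind{\tau\ge n}$, which is always $1$ for $n\le M$. Hence
\begin{equation}\label{eq:pH}
p\cdot H_n=\E\big[\ind{\tau\ge n}\,r(B_n)\big].
\end{equation}

The first $M$ draws are covered by a known inequality, due to \citet{PRVC} for $d=1$ and to \citet{NT} for $d=2$.

\begin{lemma}\label{lem:base}
$\sum_{n\le M}\omega_n\,(u-p)\cdot H_n\ge v_M-\Phi$.
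\end{lemma}

The next lemma handles the additional draws. Its right-hand side explains why $B_\tau$ is played with probability proportional to $W$.

\begin{lemma}\label{lem:refill}
We have $M/(12K)\le z\le1$, and
\[
\sum_{n=M+1}^{2M}\beta^{M-n}(u-p)\cdot H_n\ \ge\ z\,v_{2M}+\Phi-\E[Wr(B_\tau)].
\]
\end{lemma}

We combine the two inequalities through the nonnegative vector
\[
g=\frac{4-z}4\sum_{n\le M}\omega_nH_n+\frac14\sum_{n=M+1}^{2M}\beta^{M-n}H_n .
\]

\begin{lemma}\label{lem:lin}
(a) $(u-p)\cdot g\ge r(\emptyset)+\Gamma\hat r(S)-(1+4\eps)Y$.

(b) $p\cdot g\le8MY$.

(c) $(x-p)\cdot g\ge-4Y$ for all $x\in\Delta_K$.
\end{lemma}

The algorithm never computes $z$ or $g$. It uses an unbiased estimate whose second moment is controlled by its mean.

\begin{lemma}\label{lem:est}
For every arm $i$,
\[
\E[\tilde g_i]=g_i,\qquad 0\le\tilde g_i\le\frac{4M}{\rho p_i},\qquad \E[\tilde g_i^2]\le\frac{32}\rho\Big(\frac1{p_i}+M\Big)g_i .
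\]
\end{lemma}

The square-root part of $\psi$ deals with the term $1/p_i$, and the entropy part with the term $M$. Restoring the index $t$, we obtain a regret bound in terms of the learner's reward.

\begin{lemma}\label{lem:omd}
$\displaystyle\E\sum_t(u-p_t)\cdot g_t\le72\eps\,\E\sum_tY_t+\frac{256M\big(K+M\ln(K/|S|)\big)}{\rho\eps}$.
\end{lemma}

Now sum Lemma~\ref{lem:lin}(a) over $t$, take expectations, and apply Lemma~\ref{lem:omd}. Since $\rho\eps\ge\eps^d/2$, this proves Theorem~\ref{thm:main}.

\section{FUTURE WORK}

The proof of Theorem~\ref{thm:ada} relies on adaptivity. For an oblivious adversary with $r_t(\emptyset)=0$, we have only proved the lower bound $\Omega(\min\{T,MK\})$. Can a learner exploit obliviousness to beat $R_d^*$? Our lower bound for $d=1$ uses general pseudo-concave functions, so the sum-max subclass might admit a smaller horizon-free bound. The optimal $\gamma_M$-regret for $M\ll\sqrt K$ is also open, as is an extension of \alg\ to arms with costs.

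\appendix

\section{ANALYSIS PROOFS (PROOF OF THEOREM \ref{thm:main})}\label{apx:upper}

By Lemma~\ref{lem:facts}(c), $r$ is monotone for both values of $d$.

\subsection{Lemma \ref{lem:base}}
For $d=1$, the left-hand side is $(u-p)\cdot\nabla\Phi^r_M(p)$. By Lemma~\ref{lem:facts}(a,b), this is at least $\Phi^r_M(u)-\Phi\ge v_M-\Phi$.

For $d=2$, submodularity and $|S|=M$ give, for every $A$,
\begin{equation}\label{eq:greedy}
\sum_iu_i\,r(A+i)-r(A)\ge\frac{r(A\cup S)-r(A)}M .
\end{equation}
Thus $(u-p)\cdot H_n\ge r(S)/M+\alpha\E[r(B_{n-1})]-\E[r(B_n)]$ for $n\le M$. Multiplying by $\omega_n=\alpha^{M-n}$ and summing gives the lower bound $(1-\alpha^M)r(S)+\alpha^Mr(\emptyset)-\Phi=v_M-\Phi$. \qed

\subsection{Lemma \ref{lem:refill}}
Write $v=v_{2M}$. We first show that every nonempty $A$ satisfies
\begin{equation}\label{eq:step}
\sum_iu_i\,r(A+i)-r(A)\ge\frac{v-r(A)}{2M}.
\end{equation}
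For $d=2$, this follows from \eqref{eq:greedy}, because $r(A\cup S)\ge\max\{v,r(A)\}$. For $d=1$, the function $r'(Q)=r(A\cup Q)$ is pseudo-concave. At a vertex $e_j$ with $j\in A$, the polynomial $\Phi^{r'}_{2M}$ has value $r(A)$ and partial derivatives $2M\,r(A+i)$. By concavity, monotonicity and Lemma~\ref{lem:facts}(b),
\[
r(A)+2M\Big(\sum_iu_i\,r(A+i)-r(A)\Big)\ge\Phi^{r'}_{2M}(u)\ge\Phi^r_{2M}(u)\ge v,
\]
which is \eqref{eq:step}.

For $M<n\le2M$, apply \eqref{eq:step} to $A=B_{n-1}$ and use \eqref{eq:pH}:
\[
(u-p)\cdot H_n\ge\E\Big[\ind{\tau\ge n}\Big(\big(v-r(B_n)\big)-\beta\big(v-r(B_{n-1})\big)\Big)\Big].
\]
Multiply by $\beta^{M-n}$ and sum. On each sample path, the sum telescopes to $W(v-r(B_\tau))-(v-r(B_M))$. Its expectation is $zv+\Phi-\E[Wr(B_\tau)]$.

It remains to bound $z$. We have $z\le1$ because $W\le2$. Also $W-1\ge(\tau-M)/(2M)$ and $\tau-M\ge M-|B_M|$. The Jensen and Bonferroni inequalities give
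\[
\E|B_M|=\sum_i\big(1-(1-p_i)^M\big)\le K\big(1-(1-1/K)^M\big)\le M-\binom M2\frac1K+\binom M3\frac1{K^2}.
\]
Since $2\le M\le K$, this implies $M-\E|B_M|\ge\frac23\binom M2/K\ge M^2/(6K)$. Therefore $z\ge M/(12K)$. \qed

\subsection{Lemma \ref{lem:lin}}
Let $\Pi$ be the expected reward of a probe, and put
\[
X=\tfrac14\E[Wr(B_\tau)]+\tfrac{3-z}4\,\Phi .
\]
Step 2 of the algorithm gives $Y=X+\rho(\Pi-\Phi)$. Counting only the first of its three moves gives
\begin{equation}\label{eq:Y}
\Phi\le\E[r(B_\tau)]\le4Y.
\end{equation}
For $d=1$, a probe contains its first $M$ draws, so $\Pi\ge\Phi$ and $X\le Y$. For $d=2$, we have $X\le Y+\eps\Phi$. In both cases $X\le(1+4\eps)Y$.

(a) Lemmas~\ref{lem:base} and~\ref{lem:refill} give
\[
(u-p)\cdot g\ge\frac{4-z}4(v_M-\Phi)+\frac14\big(zv_{2M}+\Phi-\E[Wr(B_\tau)]\big)=v_M+\frac z4(v_{2M}-v_M)-X.
\]
Now use $v_{2M}-v_M=\alpha^M(1-\alpha^M)\hat r(S)\ge0$ and $z\ge M/(12K)$.

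(b) The coefficients in the definition of $g$ sum to at most $2M$. By \eqref{eq:pH} and \eqref{eq:Y}, each $p\cdot H_n$ is at most $4Y$.

(c) Let $\delta_n=\E[\ind{\tau\ge n}(r(B_n)-r(B_{n-1}))]\ge0$. By monotonicity, $(x-p)\cdot H_n\ge-\delta_n$. The terms of $g$ with $n>M$ have coefficients at most $1$, so they contribute at least $\Phi-\E[r(B_\tau)]$. The terms with $n\le M$ contribute at least $-\Phi$. For $d=2$ this holds for the same reason. For $d=1$ it follows from concavity, since $M(x-p)\cdot H_M\ge\Phi^r_M(x)-\Phi\ge-\Phi$. Adding the two contributions and using \eqref{eq:Y} finishes the proof. \qed

\subsection{Lemma \ref{lem:est}}
In all cases $w_n/q_n\le4M$ and $m_i\le n$, which gives the range of $\tilde g_i$.

Condition on a probe of length $n$, and write $m_i=\sum_jI_j$, where $I_j$ indicates that position $j$ is counted. If $I_j=1$, then $A_t=\{a_1,\dots,a_n\}$. Hence $\E[I_j\,r(A_t)]=p_iH_{n,i}$. For $j\ne l$,
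\[
\E[I_jI_l\,r(A_t)]=p_i^2\,\E\big[\ind{|B_{n-2}+i|<M}\,r(B_{n-2}+i)\big]\le p_i^2H_{n-1,i}.
\]
The variable $W$ is independent of the event of probing and of the probe's draws, and $\E[5-W]=4-z$. This proves $\E[\tilde g_i]=g_i$. Using $r^2\le r$ and the convention $H_0=0$, we also get
\begin{equation}\label{eq:second}
\rho\,\E[\tilde g_i^2]\le\sum_{n:\,q_n>0}\frac{\E[w_n^2]}{q_n}\Big(\frac{H_{n,i}}{np_i}+H_{n-1,i}\Big).
\end{equation}

Let $\Sigma'=MH_{M,i}$ if $d=1$, and $\Sigma'=\sum_{n\le M}H_{n,i}$ if $d=2$. Let $\Sigma''=\sum_{n>M}H_{n,i}$. Since $\frac34(1-1/M)^{M-1}\ge\frac3{4e}>\frac14$, we have $\Sigma'+\Sigma''\le4g_i$. Note also that $H_{0,i}\le\dots\le H_{M,i}$. We bound the parts of \eqref{eq:second} separately.
\begin{itemize}
\item For $n>M$ we have $w_n^2/q_n\le M/2$. These terms total at most $\Sigma''/(2p_i)+M(\Sigma'+\Sigma'')/2$.
\item For $d=1$ we have $w_M^2/q_M\le2M^2$. The term $n=M$ is at most $2(1/p_i+M)\Sigma'$.
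\item For $d=2$ and $n\le M$ we have $w_n^2/q_n\le4\sqrt{nM}\le4M$. Chebyshev's sum inequality gives $\sum_{n\le M}\sqrt{M/n}\,H_{n,i}\le2\Sigma'$. These terms total at most $(8/p_i+4M)\Sigma'$.
\end{itemize}
So \eqref{eq:second} is at most $8(1/p_i+M)(\Sigma'+\Sigma'')\le32(1/p_i+M)g_i$. \qed

\subsection{Lemma \ref{lem:omd}}
The optimality condition for $p_{t+1}$ gives $(x-p_{t+1})\cdot\tilde g_t\le D(x,p_t)-D(x,p_{t+1})-D(p_{t+1},p_t)$ for every feasible $x$. Hence
\begin{equation}\label{eq:omd}
\sum_t(x-p_t)\cdot\tilde g_t\le D(x,p_1)+\sum_ts_t,\qquad s_t=(p_{t+1}-p_t)\cdot\tilde g_t-D(p_{t+1},p_t).
\end{equation}
Put $a=128M\sqrt K/(\rho\eps)$ and $b=128M^2/(\rho\eps)$. In one coordinate, the divergence of $y$ from $p$ is the sum of two nonnegative terms,
\[
\frac{a(\sqrt y-\sqrt p)^2}{2\sqrt p}+b\Big(y\ln\frac yp-y+p\Big).
\]
We bound the contribution of coordinate $i$ to $s_t$. Write $p=p_{t,i}$, $y=p_{t+1,i}$ and $G=\tilde g_{t,i}$.

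Suppose that $p<1/M$. Since $p\ge\eps/K$, Lemma~\ref{lem:est} gives $G\sqrt p\le a/4$. With $\delta=\sqrt y-\sqrt p$, the contribution is at most
\[
(2\sqrt p\,\delta+\delta^2)G-\frac{a\delta^2}{2\sqrt p}\le2\sqrt p\,\delta G-\frac{a\delta^2}{4\sqrt p}\le\frac{4p^{3/2}G^2}a .
\]
By Lemma~\ref{lem:est}, its conditional mean is at most $\frac{2\eps}M\sqrt{p/K}\,g_{t,i}\le\frac\eps M(p+1/K)g_{t,i}$.

Suppose that $p\ge1/M$. Then $G\le b$, and the contribution is at most $bp(e^{G/b}-1-G/b)\le pG^2/b$. Its conditional mean is at most $\frac\eps Mp\,g_{t,i}$.

Let $P=\E\sum_tp_t\cdot g_t$ and $U=\E\sum_tp_1\cdot g_t$. We have shown that $\E\sum_ts_t\le\frac\eps M(P+U)$. Taking $x=p_1$ in \eqref{eq:omd} gives $U-P\le\frac\eps M(P+U)$, so $U\le3P$. Lemma~\ref{lem:lin}(b) then gives $\E\sum_ts_t\le32\eps\,\E\sum_tY_t$.

Now take $x=(1-\eps)u+\eps p_1$. Since $p_1$ is uniform, $D(x,p_1)=\psi(x)-\psi(p_1)$, and by concavity of entropy this is at most $a\sqrt K+b\ln(K/|S|)$. By \eqref{eq:omd} and Lemma~\ref{lem:lin}(c) applied to $p_1$,
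\[
(1-\eps)\,\E\sum_t(u-p_t)\cdot g_t\le a\sqrt K+b\ln(K/|S|)+36\eps\,\E\sum_tY_t .
\]
The lemma follows because $\eps\le1/2$. \qed

\section{PROOF OF THEOREM \ref{thm:obl}}\label{apx:obl}

We use the change-of-measure method of \citet{ACFS}, with $C=2^{14}$. Let $\nu\in(0,1/4]$ and $\lambda\in(0,1/2]$ satisfy $\lambda^2T\le\nu MK/1024$. Form a set $O$ by including each arm independently with probability $\theta=M/K$. Independently on each trial, let $r_t\equiv1$ with probability $\nu$. Otherwise let $r_t(A)=\ind{A\cap D_t\ne\emptyset}$, where $D_t$ includes each arm of $O$ independently with probability $\lambda/M$. All these functions are sum-max.

Given $O$, the observation for a feasible set $A$ is Bernoulli with mean
\[
1-(1-\nu)(1-\lambda/M)^{|A\cap O|}\in[\nu,5/8].
\]
Adding $i$ to $O$ changes this mean by at most $\ind{i\in A}\lambda/M$. The relative entropy between the two observations is therefore at most $4\lambda^2\ind{i\in A}/(\nu M^2)$.

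Let $N_i$ count the trials with $i\in A_t$, and let $x_i=\E[N_i\mid i\notin O]$. Then $\sum_ix_i\le MT/(1-\theta)\le2MT$. Apply the chain rule and Pinsker's inequality for each value of $O-i$, and average using Jensen's inequality. This gives $\E[N_i\mid i\in O]\le x_i+(T\lambda/M)\sqrt{2x_i/\nu}$. By Cauchy--Schwarz,
\[
\E\sum_t|A_t\cap O|=\theta\sum_i\E[N_i\mid i\in O]\le MT\Big(\frac{2M}K+2\lambda\sqrt{\frac T{\nu MK}}\Big)\le\frac{MT}8 .
\]
Thus $\E\sum_t\hat r_t(A_t)\le(1-\nu)\lambda T/8$.

Let $S$ be a set of size $M$ that maximizes $|S\cap O|$. A binomial variable with integer mean has that mean as its median, so $S\subseteq O$ with probability at least $1/2$. Since $1-e^{-\lambda}\ge3\lambda/4$, we get $\E\sum_t\hat r_t(S)\ge3(1-\nu)\lambda T/8$. Therefore
\begin{equation}\label{eq:obl}
\E\Big[\tfrac12\sum_t\hat r_t(S)-\sum_t\hat r_t(A_t)\Big]\ge\frac{(1-\nu)\lambda T}{16}.
\end{equation}

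For (i), take $\nu=1/4$ and $\lambda=\min\{1,\sqrt{MK/T}\}/64$. Then fix a realization of $O$ and of the sequence that attains at least the average.

For (ii), take $\nu=1/64$ and $\lambda=1/2$. Use the construction for $T'=\min\{T,\lfloor MK/2^{14}\rfloor\}$ trials, and the zero function afterwards. Reset each $r_t(\emptyset)$ to $0$. The new feedback can be simulated from the old, so \eqref{eq:obl} still holds for the old functions with horizon $T'$. The baselines add at most $\nu T'$ to the learner's expected reward. So the average $\frac12$-regret is at least $(63/2048-1/64)T'\ge T'/100$, and again we fix a realization. \qed

\section{PROOF OF THEOREM \ref{thm:ada}}\label{apx:ada}

In this appendix, $\alpha=1-1/M$ and $\gamma=1-1/e$. Put
\[
\ell=\lceil8\log_2K\rceil,\qquad k=\lceil11M^2/K\rceil+\ell,\qquad \lambda_0=2400k/M,\qquad J=10^{-8}MK/\ell^2 .
\]

\begin{proposition}\label{prop}
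If $\lambda_0\le\lambda\le1/2$ and $T\le J/\lambda^{d+1}$, then an adversary as in Theorem~\ref{thm:ada} forces $R_\gamma\ge\lambda T/4000$.
\end{proposition}

These hypotheses imply $M\ge4800k$, $K\ge52800M$, $J\ge1$ and $\lambda\ge M/K$. In particular, $T\le K^4$.

\begin{proof}[Proof of Theorem~\ref{thm:ada} from Proposition~\ref{prop}]
Note that $\lambda_0=\mathcal{O}(\ell/\min\{M,K/M\})$. If $\lambda_0>1/2$ or $T\le8MK$, then $R_d^*=\mathcal{O}(\ell^2\min\{T,MK\})$, and Theorem~\ref{thm:obl}(ii) suffices. Otherwise, let $\lambda=\max\{\lambda_0,(J/T)^{1/(d+1)}\}\le1/2$. Apply the proposition to the first $\lfloor J/\lambda^{d+1}\rfloor\le T$ trials, and play the zero function afterwards. The regret is at least
\[
\frac J{8000\lambda^d}=\frac1{8000}\min\Big\{\frac J{\lambda_0^d},\ J^{\frac1{d+1}}T^{\frac d{d+1}}\Big\}=\Omega(R_d^*/\ell^4).\qedhere
\]
\end{proof}

To prove the proposition, we plant a set $O$ of value close to $1$. A learner that misses $O$ earns $\gamma-\Omega(\lambda)$ per trial, and each arm of $O$ emits a signal of size only $\lambda/M$. For $d=2$, the signal is visible only on sets well below the budget, so each look at it has a constant cost.

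\subsection{The reward functions}
Let $h=\lceil M/4\rceil$. For integers $0\le a\le M+k$ and $b\ge0$, define
\[
\chi(a)=\begin{cases}\alpha^a&a\le k,\\ \alpha^k\big(1-\frac{a-k}M\big)&a\ge k,\end{cases}\qquad
\phi_2(b)=\begin{cases}\alpha^b&b\le h,\\ \alpha^h\big(1-\frac{b-h}{M+h}\big)&h\le b\le2h,\\ \frac M{M+h}\,\alpha^{b-h}&b\ge2h.\end{cases}
\]
Also let $\phi_0(b)=\alpha^b$ and $\phi_1(b)=\alpha^{\min\{b,h\}}$. For $|O|\le M$ and $j\in\{0,1,2\}$, put
\[
F_j^O(A)=1-\chi(|A\cap O|)\,\phi_j(|A\setminus O|).
\]

\begin{lemma}\label{lem:valid}
Each $F_j^O$ belongs to $\F_2$ and vanishes on $\emptyset$. Moreover, $F_0^O$ and $F_1^O$ are pseudo-concave.
\end{lemma}

\begin{proof}
The sequences $\chi$ and $\phi_j$ start at $1$ and are nonnegative. Their successive decrements are nonnegative and nonincreasing. A marginal gain of $F_j^O$ is a decrement of one sequence times a value of the other. It is therefore nonnegative and nonincreasing in $A$, which proves the first claim.

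For the second claim, it suffices to show that the matrix with entries $1-F_j^O(A+i+i')$ is positive semidefinite for every $A$. By the Schur product theorem, we may treat the two factors separately. Each has entries $\varphi(|(A+i+i')\cap Q|)$ for a sequence $\varphi$ and a set $Q$.

Let $a=|A\cap Q|$ and $n=|Q\setminus A|$. If $n=0$, the matrix is constant and nonnegative, so assume $n\ge1$. Write $\varphi_l=\varphi(a+l)$. For $x\in\mathbb{R}^K$, let $y=\sum_{i\in Q\setminus A}x_i$ and $y'=\sum_{i\notin Q\setminus A}x_i$. The quadratic form equals
\[
\varphi_0y'^2+2\varphi_1yy'+\varphi_2y^2+(\varphi_1-\varphi_2)\sum_{i\in Q\setminus A}x_i^2 .
\]
The last sum is at least $y^2/n$. So the form is nonnegative provided that
\[
\varphi_0\big(\varphi_2+(\varphi_1-\varphi_2)/n\big)\ge\varphi_1^2 .
\]
This holds for $\phi_0$ and $\phi_1$, which are log-convex. It holds for $\chi$ when $a<k$, because $\chi$ is geometric up to $k+1$. When $a\ge k$, the values $\chi(a+l)$ are proportional to $m-l$, where $m=M+k-a\ge n+1$. The condition then reads $m(m-2+1/n)\ge(m-1)^2$, which is true.
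\end{proof}

We record three estimates, for $d\in\{1,2\}$:
\begin{equation}\label{eq:est}
\chi(a)\le\frac{M+k-a}M,\qquad \alpha\phi_d(b)\le\phi_d(b+1)\le\phi_d(b),\qquad \phi_d(M)\ge\alpha^M+\frac1{150}.
\end{equation}
The first two follow directly from the definitions. For the third, use $\alpha^M\ge1/4$ and
\[
\phi_1(M)\ge\phi_2(M)\ge\alpha^M\frac{e^{h/M}}{1+h/M}\ge1.027\,\alpha^M .
\]

\subsection{The adversary}
Call a set $A$ \emph{revealing} if $|A|>h$ when $d=1$, and if $h<|A|<2h+k$ when $d=2$. Let
\[
L=\Big\lfloor\frac{M^2}{800\ell^2\lambda^2}\Big\rfloor\ge\frac{M^2}{1600\ell^2\lambda^2}.
\]
An arm \emph{retires} once the learner has played it in $L$ revealing trials. The adversary draws a uniformly random set $O$ of size $M$. Let $O_t$ consist of the arms of $O$ that have not retired before trial $t$. With independent standard normal variables $\zeta_t$, the adversary plays
\[
r_t=\min\{1,\xi_t\}\,f_t,\qquad f_t=(1-\lambda)F_0^O+\lambda F_d^{O_t},\qquad \xi_t=\exp\big(-1+\zeta_t/\sqrt{2\ell}\big).
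\]
By Lemma~\ref{lem:valid}, $r_t$ is a submodular member of $\F_d$ with $r_t(\emptyset)=0$.

\subsection{The planted set stays hidden}
Condition on the learner's random seed, so that its plays are functions of its observations. We study an auxiliary game. In it, $O$ includes each arm independently with probability $\theta=M/K$, arms retire by the same rule, and the learner observes $\xi_t\tilde f_t^O(A_t)$, where
\[
\tilde f_t^O(A)=(1-\lambda)(1-\alpha^{|A|})+\lambda\big(1-\alpha^x\phi_d(|A|-x)\big),\qquad x=\min\{k,|A\cap O_t|\}.
\]
If $|O|=M$ and $|A\cap O|\le k$, then $\tilde f^O_t(A)=f_t(A)$.

\begin{lemma}\label{lem:hide}
In the auxiliary game, every set $Q\subseteq[K]$ that is determined by the observations satisfies
\[
\PP\big[\,|Q\cap O|\ge11\theta|Q|+\ell\,\big]\le3K2^{-\ell}.
\]
\end{lemma}

\begin{proof}
Fix $O$ and $i\in O$. We compare $\tilde f_t^O$ with $\tilde f_t^{O-i}$ along the same history. If $A$ is not revealing, then $\alpha^x\phi_d(|A|-x)$ does not depend on $x$. So the two values at $A_t$ can differ only if $A_t$ is revealing and contains $i$, and $i$ has not yet retired. This happens on at most $L$ trials.

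On those trials, the values differ by at most $\lambda/M$, by the second estimate in \eqref{eq:est}. Both are at least $\frac12(1-e^{-1/4})\ge\frac1{10}$. Let $\delta_t$ be $\sqrt{2\ell}$ times the logarithm of their ratio on those trials, and $0$ on all others. The sequence $\delta_t$ is predictable, and
\[
\sum_t\delta_t^2\le2\ell L\,(10\lambda/M)^2\le\frac1{4\ell}.
\]

Let $P_O$ be the law of the observations given $O$, and let $Z_i=\ln(dP_O/dP_{O-i})$. Under $P_O$, we have $Z_i=\sum_t(\delta_t\zeta_t+\delta_t^2/2)$. The Gaussian exponential martingale gives $\E[e^{sZ_i}\mid O]\le e^{(s+s^2)/(8\ell)}$ for $s\ge0$. With $s=2\ell$, Markov's inequality gives $P_O[Z_i>1]\le e^{-\ell}$. So, except with probability $Ke^{-\ell}$, we have $Z_i\le1$ for all $i\in O$.

Now let $X=|Q\cap O|-11\theta|Q|$ and $\pi_j=\PP[X\ge j]$. If $X\ge j\ge1$, then $Q\ne\emptyset$ and $|Q\cap O|\ge11\theta|Q|$. Reading $0/0$ as $0$, we obtain
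\begin{align*}
\pi_j-Ke^{-\ell}&\le\sum_i\E\bigg[\frac{\ind{i\in Q\cap O,\ X\ge j,\ Z_i\le1}}{11\theta|Q|}\bigg]\\
&\le\frac{e\theta}{1-\theta}\sum_i\E\bigg[\frac{\ind{i\in Q\setminus O,\ X\ge j-1}}{11\theta|Q|}\bigg]\le\frac{2e}{11}\,\pi_{j-1}\le\frac{\pi_{j-1}}2 .
\end{align*}
The second inequality replaces $O$ by $O-i$ while keeping the observations fixed. This leaves $Q$ unchanged and lowers $X$ by one. The prior ratio is $\theta/(1-\theta)$, and the likelihood ratio is at most $e$. Iterating gives $\pi_\ell\le2^{-\ell}+2Ke^{-\ell}$.
\end{proof}

Let $N$ be the number of revealing trials, and let $Q^*$ be the set of arms that have retired by the end. Then $|Q^*|\le MN/L$. Let $\mathcal{E}$ be the event that
\[
|A_t\cap O|\le k\ \text{ and }\ \xi_t\le1\ \text{ for all }t,\qquad\text{and}\qquad|Q^*\cap O|\le\frac{11M^2N}{KL}+\ell .
\]
Apply Lemma~\ref{lem:hide} to $A_1,\dots,A_T$ and $Q^*$, and use $\PP[\xi_t>1]\le e^{-\ell}$. In the auxiliary game, $\mathcal{E}$ then fails with probability at most $7TK2^{-\ell}$.

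The mode of $|O|$ is $M$, so $\PP[|O|=M]\ge1/(2K)$. Given $|O|=M$, the set $O$ is uniform, and the failure probability is at most $14TK^22^{-\ell}\le1/K$. Run the true game and the auxiliary game with the same such $O$ and the same $\xi_t$. By induction on $t$, they coincide whenever $\mathcal{E}$ holds in the auxiliary game. Hence $\PP[\mathcal{E}]\ge1-1/K$ in the true game.

\subsection{Proof of Proposition \ref{prop}}
Assume that $\mathcal{E}$ holds. By the first estimate in \eqref{eq:est},
\[
f_t(O)\ge1-\frac kM-\frac{\lambda|Q^*\cap O|}M\ge1-\frac{2k}M-\frac{11\lambda MN}{KL}.
\]
The bounds on $L$ and $T$ give $11\lambda MT/(KL)\le17600\,\ell^2\lambda^3T/(MK)\le\lambda^{2-d}/600$. Hence
\begin{equation}\label{eq:comp}
\gamma\sum_tf_t(O)\ge\gamma T-\frac{2kT}M-\frac{\lambda^{2-d}N}{600}.
\end{equation}

For the learner, $F_0^O(A_t)=1-\alpha^{|A_t|}\le\gamma_M$. If $d=2$ and $A_t$ is revealing, then $|A_t|\le3M/4$, and so
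\[
F_0^O(A_t)\le\gamma_M-\alpha^M(\alpha^{-M/4}-1)\le\gamma_M-\tfrac1{16}.
\]
By the third estimate in \eqref{eq:est}, $F_d^{O_t}(A_t)\le1-\alpha^k\phi_d(M)\le\gamma_M-\frac1{150}+\frac kM$. Since $\gamma_M\le\gamma+1/M$ and $\lambda\le1/2$,
\begin{equation}\label{eq:learn}
\sum_tf_t(A_t)\le\gamma T+\frac{2kT}M-\frac{\lambda T}{150}-\frac{(d-1)N}{32}.
\end{equation}

Let $\Lambda=\sum_t(\gamma f_t(O)-f_t(A_t))$. Subtract \eqref{eq:learn} from \eqref{eq:comp}, and use $4k/M\le\lambda/600$. The terms in $N$ total at least $-\lambda T/600$ when $d=1$, and at least $0$ when $d=2$. So $\Lambda\ge\lambda T/300$ on $\mathcal{E}$. Since $\Lambda\ge-T$ always, and $\lambda\ge2400/K$,
\[
\E[\Lambda]\ge\frac{\lambda T}{300}-\frac{2T}K\ge\frac{\lambda T}{600}.
\]

Finally, the $\xi_t$ are identically distributed, each $\xi_t$ is independent of $(O,f_t,A_t)$, and $\E\min\{1,\xi_t\}\ge1/(2e)$. Therefore
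\[
\E\sum_t\big(\gamma r_t(O)-r_t(A_t)\big)=\E[\min\{1,\xi_1\}]\,\E[\Lambda]\ge\frac{\lambda T}{4000}.
\]
This holds for every seed of the learner. Averaging over the seed, and then fixing a value of $O$ that attains at least the average, gives the required adversary and comparator. \qed

\end{document}
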